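# Optimal Depth Dependence in the Generalization of Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Karczewski, Souza and Garg (2024) bounded the generalization gap of $\varepsilon$-normalized $E(n)$-Equivariant Graph Neural Networks (EGNNs) of width $d$ and depth $T$ by $\tilde{\mathcal O}(dT^{3/2}/\sqrt m)$, where $m$ is the sample size. Without normalization, their bound is exponential in $T$. We improve the normalized rate to $\tilde{\mathcal O}(dT/\sqrt m)$ for a class of activations that contains ReLU, LeakyReLU, ELU, SiLU, GELU and tanh. For ReLU we prove a lower bound that matches up to a constant factor over a wide range of parameters. A condition on the activation cannot be avoided: we exhibit a 1-Lipschitz activation for which the exponent $3/2$ is attained. We also obtain the rate $\tilde{\mathcal O}(d\sqrt{(T^3+T\log N)/m})$ for unnormalized EGNNs on graphs with at most $N$ nodes, and show that the dependence on $N$ is necessary. Thus unnormalized EGNNs need exponentially many samples only on graphs of doubly exponential size.

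## 1. Introduction

$E(n)$-Equivariant Graph Neural Networks (Satorras et al., 2021) are a standard model for molecules and other graphs embedded in Euclidean space. They differ from ordinary message-passing networks in one respect: each layer moves the nodes, by multiplying relative positions with learned scalars. This product of two computed quantities makes the model very sensitive to its weights.

Karczewski et al. (2024) gave the first generalization bound for EGNNs, and it is the best that we know of. For an $\varepsilon$-normalized model with $T$ layers and $L$ weight matrices of width $d$, their Proposition 4.1 bounds the gap, up to the confidence term, by

$$\mathcal O\Big(d\sqrt{L\Delta/m}\Big),\qquad \Delta=\sum_{i=1}^L w_i\log\big(\Gamma\,\kappa(W_i)\big).\tag{1}$$

Here $\kappa(W)=\max\{1,\|W\|_2\}$, and $\Gamma=dmLD\beta K/\hat\varepsilon$ in the notation introduced below. The weight $w_i$ is $T-\ell+1$ for a matrix in layer $\ell$, and $1$ for an output matrix. Hence $\Delta$ is quadratic in the depth. Without normalization, their argument gives a bound exponential in $T$.

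The bound (1) comes from the Lipschitz constant of the model with respect to its weights. This constant really can be $\exp(\Omega(T^2))$, even for ReLU (Section 5), so estimating it more carefully cannot improve the depth exponent. We instead control an algebraic degree. An EGNN is uniformly close to a rational function of its weights, and its sensitivity affects only the precision that this approximation requires.

Our contributions are: *i)* a bound in which every $w_i$ in (1) is replaced by $1$, and which depends only doubly logarithmically on $1/\varepsilon$ and, for bounded graph size, on the spectral norms; *ii)* a bound polynomial in depth for unnormalized EGNNs; *iii)* lower bounds showing that the normalized rate is optimal, that it fails for general Lipschitz activations, and that the dependence on graph size is needed.

## 2. Related Work

**Generalization of GNNs.** Garg et al. (2020) bounded the Rademacher complexity of message-passing networks. Morris et al. (2023) studied their VC dimension, including its logarithmic growth with graph size, and D'Inverno et al. (2024) treated Pfaffian activations. These models do not update coordinates. Vasileiou et al. (2025) survey the area.

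**Generalization of equivariant models.** Behboodi et al. (2022) gave PAC-Bayesian bounds for equivariant feedforward networks. We use the model, loss and boundedness assumption of Karczewski et al. (2024). Transue & Wang (2025) adapted that analysis to swarm controllers.

**Rational approximation of networks.** Newman (1964) showed that rational functions approximate $|x|$ at a root-exponential rate. Links to neural networks appear in Williamson & Bartlett (1991) and Telgarsky (2017), and, for smooth activations, in Tang & Townsend (2026). Telgarsky collapsed a ReLU network into one rational function and asked whether this helps to bound generalization. Zhang & Kileel (2023) obtained generalization bounds for fully connected ReLU networks through rational approximation, and theirs is the closest method to our upper bound. What we add is the treatment of distances, coordinate updates and readouts over unboundedly many nodes.

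**Lower bounds.** Storing labels in the digits of weights is the bit-extraction method of Bartlett et al. (1998; 2019). We implement it with tent maps, as used by Telgarsky (2016). The new ingredients are small geometric gadgets that use the coordinate update as an amplifier.

## 3. Background

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $x_+=\max\{x,0\}$, and $c,C$ are positive absolute constants that may change between occurrences.

### 3.1. E(n)-Equivariant Graph Neural Network

A geometric graph $G$ has node colors $c_v$, coordinates $z_v\in\mathbb R^{d_z}$, edge features $a_{uv}$ and neighborhoods $\mathcal J(v)$. Starting from $h_v^{(0)}=c_v$ and $z_v^{(0)}=z_v$, layer $\ell=0,\dots,T-1$ computes

$$\begin{aligned}
\mu^{(\ell)}_{u\to v}&=\phi_\mu^\ell\big(h_u^{(\ell)},h_v^{(\ell)},\|z_u^{(\ell)}-z_v^{(\ell)}\|,a_{uv}\big),\\
z_v^{(\ell+1)}&=z_v^{(\ell)}+\frac1{|\mathcal J(v)|}\sum_{u\in\mathcal J(v)}\frac{z_v^{(\ell)}-z_u^{(\ell)}}{\gamma_{uv}^{(\ell)}}\,\phi_z^\ell\big(\mu^{(\ell)}_{u\to v}\big),\\
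h_v^{(\ell+1)}&=\phi_h^\ell\Big(h_v^{(\ell)},\sum_{u\in\mathcal J(v)}\mu^{(\ell)}_{u\to v}\Big).
\end{aligned}$$

Multiple arguments are concatenated, and a node without neighbors does not move. In the **normalized** model, $\gamma^{(\ell)}_{uv}=\|z_u^{(\ell)}-z_v^{(\ell)}\|+\varepsilon$ with $\varepsilon>0$, and we put $\hat\varepsilon=\min\{\varepsilon,1\}$. In the **unnormalized** model, $\gamma^{(\ell)}_{uv}=1$ and $\hat\varepsilon=1$.

For a nonempty multiset $U$ of nodes, let

$$g_\theta(G,U)=\phi_{\rm out}\Big(\frac1{|U|}\sum_{v\in U}h_v^{(T)}\Big).$$

The *scoring model* $g_\theta(G)$ is the case where $U$ is the set of all nodes.

Each $\phi$ is a composition of dense layers $x\mapsto\psi(Wx)$, and the activation $\psi$ may differ between layers. The inner MLPs have $L_\phi\ge1$ layers and $\phi_{\rm out}$ has $L_{\rm out}\ge1$. This gives $L=3L_\phi T+L_{\rm out}$ matrices $W_1,\dots,W_L$, each with at most $d$ rows and columns. The vector $\theta\in\mathbb R^P$ lists their free entries. Entries may be shared, and always $P\le d^2L$.

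### 3.2. Generalization bounds via Rademacher complexity

Labels lie in $[0,1]$ and the loss is $\mathcal L(\hat y,y)=\min\{(\hat y-y)^2,1\}$. For an i.i.d. sample $S=\{(G_i,y_i)\}_{i=1}^m$, the generalization gap is

$$\mathcal R_S(g)=\mathbb E\,\mathcal L(g(G),y)-\frac1m\sum_{i=1}^m\mathcal L(g(G_i),y_i).$$

For $X\subset\mathbb R^m$, let $\mathcal N(X,r)$ be its covering number at radius $r$ in the norm $\|\cdot\|/\sqrt m$. The Rademacher bound (Mohri et al., 2012) and the entropy integral (Dudley, 1967) give the following.

**Lemma 3.1.** *Fix $\Theta\subset\mathbb R^P$ and let $X_S=\{(\mathcal L(g_\theta(G_i),y_i))_{i\le m}:\theta\in\Theta\}$. With probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}\mathcal R_S(g_\theta)\le\frac C{\sqrt m}\int_0^1\sqrt{\log\mathcal N(X_S,r)}\,dr+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

We say that a vector-valued map has *degree at most $q$ on $\Theta$* if it equals $(p_1,\dots,p_j)/p_0$ there, where all $p_i$ are polynomials of degree at most $q$ and $p_0$ has no zero in $\Theta$.

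**Lemma 3.2** (Warren, 1968; Haussler, 1995)**.** *Let $f_1,\dots,f_m$ be scalar maps of degree at most $q\ge1$ on $\Theta\subset\mathbb R^P$. Let $X$ be the set of vectors $(f_i(\theta))_{i\le m}$, $\theta\in\Theta$, with entries clipped to $[-1,2]$. Then $\log\mathcal N(X,r)\le CP\log(2q)\log(e/r)$ for $0<r\le1$.*

Indeed, $p_1/p_0>y$ is equivalent to $(p_1-yp_0)p_0>0$. Any $M\ge P$ such inequalities have at most $2(4eMq/P)^P$ truth patterns (Anthony & Bartlett, 1999, Theorem 8.3). So the pseudo-dimension is $V\le CP\log(2q)$, and clipping does not increase it. A $[0,1]$-valued class of pseudo-dimension $V$ has $L_1$ covering numbers at most $e(V+1)(2e/r)^V$ (Haussler, 1995). For such a class, an $L_1$ cover of radius $r^2$ is an $L_2$ cover of radius $r$. Rescaling gives the lemma.

**Lemma 3.3** (Newman, 1964)**.** *For each integer $k\ge5$, there is a ratio of even polynomials of degree at most $k$, with denominator positive on $\mathbb R$, that is within $3e^{-\sqrt k}$ of $|x|$ on $[-1,1]$.*

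For $t\ge2$, take $k=\lceil(2t+2)^2\rceil$, rescale to $[-e^t,e^t]$, and add $e^{-t}/2$. This gives a function $\rho_t$ of degree at most $5t^2\le t^5$ on $[0,\infty)$ such that

$$|x|\le\rho_t(x^2)\le|x|+e^{-t}\qquad\text{for }|x|\le e^t.\tag{2}$$

## 4. Main results

**Assumption 4.1** (Bounded inputs)**.** There are $\beta,D\ge1$ such that $\|c_v\|$, $\|a_{uv}\|$ and $\|z_u-z_v\|$ are at most $\beta$ for all nodes and edges, and $|\mathcal J(v)|\le D$. Graphs have at most $N$ nodes, where $N=\infty$ is allowed.

**Assumption 4.2** (Lipschitz activations)**.** Every activation vanishes at $0$ and is $K$-Lipschitz, with $K\ge1$.

**Assumption 4.3** (Tame activations)**.** There is $A\ge5$ such that, for every activation $\psi$ and every $t\ge2$, some function $\psi_t$ of degree at most $t^A$ on $[-e^t,e^t]$ is within $e^{-t}$ of $\psi$ on that interval.

Only Assumption 4.3 is absent from Karczewski et al. (2024), and it holds for every activation they name.

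The upper bound is proved in three steps. We (i) replace activations and distances by rational functions, (ii) replace the readout by an average over boundedly many nodes, and (iii) bound the degree of the result as a function of $\theta$.

### 4.1. Lemmata

**Lemma 4.1** (Standard activations are tame)**.** *The identity, ReLU, LeakyReLU, ELU, tanh, SiLU and GELU satisfy Assumption 4.3.*

The proof is in Appendix A. Next, define

$$\sigma(\theta)=\sum_{i=1}^L\log\big(K\kappa(W_i)\big),\qquad\Theta_s=\{\theta:\sigma(\theta)\le s\}.$$

For the rest of this subsection, fix $s\ge1$ and an accuracy $\alpha\in(0,1]$, and put

$$B=\begin{cases}\beta(5D)^Te^s&\text{normalized,}\\(5D\beta e^s)^{2^T}&\text{unnormalized,}\end{cases}\qquad H=\frac{2dB^2}{\hat\varepsilon^2},\qquad t=3L\log H+\log\frac1\alpha .$$

Write $M_{\rm out}$ for the product of the factors $K\kappa(W_i)$ over the matrices of $\phi_{\rm out}$.

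**Lemma 4.2** (Boundedness)**.** *Let $\theta\in\Theta_s$. In the computation of $g_\theta(G,U)$, all edge vectors $z_v^{(\ell)}-z_u^{(\ell)}$ and all inputs, pre-activations and outputs of dense layers have norm at most $B$. Moreover, $M_{\rm out}\|h_v^{(T)}\|\le B$ for all $v$.*

The induction, which follows Karczewski et al. (2024), is in Appendix B. Define the *surrogate* $\tilde g_\theta(G,U)$ by replacing each activation $\psi$ with $\psi_t$, and each distance $\|x\|$, including those in $\gamma$, with $\rho_t(\|x\|^2)$.

**Lemma 4.3** (Stability)**.** *Let $\theta,\theta'\in\Theta_s$. For all $G$ and $U$:*

*(i) the surrogate applies $\psi_t$ and (2) only to numbers in $[-e^t,e^t]$, and $|\tilde g_\theta(G,U)-g_\theta(G,U)|\le\alpha$;*

*(ii) if $\|\theta-\theta'\|_\infty\le e^{-t}/d$, then $|g_{\theta'}(G,U)-g_\theta(G,U)|\le\alpha$.*

See Appendix C. The degree of an average of rational functions grows with the number of terms, so large graphs need a further step.

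**Lemma 4.4** (Sparse readout)**.** *Every graph $G$ has a multiset $U_G$ of at most $\min\{N,\lceil6dB^2tP/\alpha^2\rceil\}$ nodes such that $|g_\theta(G)-g_\theta(G,U_G)|\le3\alpha$ for all $\theta\in\Theta_s$.*

The proof (Appendix D) is a sampling argument in the style of Maurey. The point is that one multiset serves all $\theta$.

**Lemma 4.5** (Degree of the surrogate)**.** *The map $\theta\mapsto\tilde g_\theta(G,U)$ has degree at most $|U|(13D)^T(2dt^A)^L$ on $\Theta_s$.*

The proof is in Appendix E.

### 4.2. Generalization bounds

**Theorem 4.1** (Generalization bound of the scoring model)**.** *Under Assumptions 4.1–4.3, for every distribution and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$, simultaneously for all $\theta\in\mathbb R^P$:*

$$\mathcal R_S(g_\theta)\le C\sqrt{\frac{A\,P\,\Xi(\sigma(\theta))+\log(1/\delta)}m}.$$

*Here, with $\Lambda=\Lambda(s)=s+\log(5D\beta/\hat\varepsilon)$,*

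$$\Xi(s)=L\log(dL\Lambda)+T\log D+\begin{cases}\min\{\log N,\ s+\log\beta\}&\text{normalized,}\\[2pt] LT+\min\{\log N,\ 2^T\Lambda\}&\text{unnormalized.}\end{cases}$$

Appendix F derives this from the lemmata. We now turn to lower bounds.

**Theorem 4.2** (Lower bounds)**.** *There are absolute constants $c,C_0>0$ and a 1-Lipschitz function $\psi_*$ with $\psi_*(0)=0$ such that the following holds. Let $d\ge C_0$, $T\ge C_0\log d$, $\lambda\ge2$ and $3\le N\le\infty$, and let $L_\phi,L_{\rm out},d_z\ge1$ be arbitrary. In each case below, there are an architecture of width at most $d$ and a distribution satisfying Assumption 4.1 with $\beta=1$ and $D=2$ such that, for all $m$,*

$$\mathbb E\sup_{\theta:\ \max_i\|W_i\|\le\lambda}\mathcal R_S(g_\theta)\ \ge\ c\min\Big\{1,\sqrt{d^2T\,\Xi_-/m}\Big\}.$$

*(a) Normalized with $\varepsilon=1$ and ReLU: $\Xi_-=T\log d+\min\{\log N,T\log\lambda\}$.*

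*(b) Normalized with $\varepsilon=1$ and activation $\psi_*$: $\Xi_-=T^2\log\lambda$.*

*(c) Unnormalized with ReLU: $\Xi_-=\min\{\log N,2^T\}$.*

The constructions are in Appendix G. Together, the two theorems determine the normalized rate.

**Corollary 4.1** (Exact rate)**.** *Consider normalized ReLU EGNNs with $\beta=\varepsilon=1$, fixed $L_\phi$ and $L_{\rm out}$, and spectral norms at most $\lambda$. Let $d,T,\lambda,N$ be as in Theorem 4.2, let $D\ge2$, and suppose that $T$, $D$ and $\log\lambda$ are bounded by a fixed power of $d$. The expected supremum of the gap, in the worst case over distributions and architectures of width at most $d$, is*

$$\Theta\left(\min\left\{1,\ d\sqrt{\frac{T\big(T\log d+\min\{\log N,T\log\lambda\}\big)}m}\right\}\right).$$

*Proof.* The lower bound is Theorem 4.2(a). For the upper bound, $\sigma(\theta)\le L\log\lambda$ and $\log(dLD\Lambda)=\mathcal O(\log d)$. Integrate the tail bound of Theorem 4.1, and use that the gap is at most $1$. $\square$

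## 5. Discussion

**Comparison with existing bounds.** Since $\log(\Lambda/L)\le\Lambda/L$, we have $L\log\Lambda\le L\log L+\Lambda$. In the normalized model this gives

$$\Xi(\sigma(\theta))\le C\sum_{i=1}^L\log\Big(\frac\Gamma m\,\kappa(W_i)\Big),$$

even for $N=\infty$. For any fixed tame activation, Theorem 4.1 therefore implies (1) with every $w_i$ replaced by $1$ and with no $\log m$. Table 1 lists the resulting rates.

*Table 1.* Order of $\sqrt m$ times the gap, for large $m$ and spectral norms at most $\lambda\ge2$. We treat $A,L_\phi,L_{\rm out},D,\beta,K,\varepsilon$ as constants and omit logarithms of $d,T,m,\log\lambda$. Lower bounds in the tame rows are for ReLU.

| Setting | Karczewski et al. | Theorem 4.1 | Theorem 4.2 |
|---|---|---|---|
| Normalized, tame, $N=\infty$ | $dT^{3/2}\sqrt{\log\lambda}$ | $dT\sqrt{\log\lambda}$ | $dT\sqrt{\log\lambda}$ |
| Normalized, tame, $3\le N\le e^T$ | $dT^{3/2}\sqrt{\log\lambda}$ | $dT$ | $dT$ |
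| Normalized, Lipschitz | $dT^{3/2}\sqrt{\log\lambda}$ | not covered | $dT^{3/2}\sqrt{\log\lambda}$ |
| Unnormalized, tame, $\log N\le2^T$ | exponential in $T$ | $d\sqrt{T^3+T\log N}$ | $d\sqrt{T\log N}$ |

**Role of the activation.** By Theorem 4.2(b), the depth exponent in (1) is optimal if activations are only assumed to be Lipschitz. Any improvement must use more, and tameness suffices. The amplifier of Appendix G also shows that, with ReLU, changing one weight by at most $\lambda^{-T^2/20}$ can move the output from $0$ to at least $1$. Covering the weights by means of a Lipschitz constant therefore cannot prove Theorem 4.1.

**$\varepsilon$-normalization.** Karczewski et al. inferred from their upper bounds that normalization is what prevents exponential dependence on depth. Theorem 4.2(c) proves this when graph size is unrestricted. For tame activations and $\log N$ polynomial in $T$, however, both models have polynomial sample complexity. Our unnormalized bound is tight up to logarithms for $T^2\le\log N\le2^T$. We do not know whether its term $LT$ is needed on smaller graphs.

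**Spectral norm.** Our bound treats all layers alike, so the worst-case rate does not require extra weight on early layers. For fixed $N$, large norms enter only through $L\log\Lambda$. These are statements about uniform convergence, and do not conflict with the observed benefits of normalization and spectral regularization in training.

## 6. Conclusion

With standard activations, the sample complexity of normalized EGNNs is, up to logarithms, at most the number of parameters times the depth. For ReLU this is optimal. The additional factor of depth in the earlier bound is needed for general Lipschitz activations, but not for tame ones. Without normalization, tame EGNNs still have polynomial sample complexity unless the graphs are extremely large.

## A. Proof of Lemma 4.1

We may replace $t$ by a constant multiple of itself. So it suffices to achieve, for all large $t$, error $\mathcal O(e^{-t})$ on $[-e^t,e^t]$ with degree polynomial in $t$. It follows that tameness is preserved by linear combinations, by rescaling the argument, and by multiplication by $x$ (use $\psi_{2t}$). It is also preserved by quotients of bounded functions whose denominator is at least $1$. By (2), the identity, ReLU and LeakyReLU are tame.

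We next show that $E(x)=e^{\min\{x,0\}}$ and the Gaussian distribution function $\Phi$ are tame. Let $(F,I)$ be $(\exp,[-t,0])$ or $(\Phi,[-t,t])$, respectively, and let $\pi$ be clipping to $I$. The target function is within $e^{-t}$ of $F\circ\pi$ on $\mathbb R$.

The map $\pi$ is a constant plus a difference of two shifted ReLUs. By (2), it has an approximant $\tilde\pi$ of degree $\mathcal O(t^2)$ and error $e^{-t}$ on $[-e^t,e^t]$. The function $F$ is entire, with $|F(w)|\le Ce^{|w|^2}$. Cauchy's estimate on $|w|=4t$ shows that its Taylor polynomial $p$ of a suitable degree $\mathcal O(t^2)$ has error at most $e^{-t}$ on $[-2t,2t]$. Finally, $F$ is $e$-Lipschitz within distance $1$ of $I$. Hence $p\circ\tilde\pi$ has degree $\mathcal O(t^4)$ and error $\mathcal O(e^{-t})$.

The logistic function $\operatorname{sig}(x)=E(x)/(E(x)+E(-x))$ is therefore tame. So are $\tanh x=2\operatorname{sig}(2x)-1$, $\operatorname{SiLU}(x)=x\operatorname{sig}(x)$, $\operatorname{GELU}(x)=x\Phi(x)$, and ELU, which is a linear combination of $x_+$ and $E-1$. $\square$

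## B. Proof of Lemma 4.2

Let $M_\ell\ge1$ be the product of $K\kappa(W_i)$ over the three MLPs of layer $\ell$. Put $b_0=\beta$. Put $b_{\ell+1}=5DM_\ell b_\ell$ in the normalized model and $b_{\ell+1}=5DM_\ell b_\ell^2$ in the unnormalized one.

Suppose the embeddings and edge vectors entering layer $\ell$ have norm at most $b_\ell$. Then the input of $\phi_\mu^\ell$ has norm at most $2b_\ell$. Since $\|\psi(Wx)\|\le K\kappa(W)\|x\|$, all values in $\phi_\mu^\ell$ and $\phi_z^\ell$ have norm at most $2M_\ell b_\ell$, and all values in $\phi_h^\ell$ have norm at most $3DM_\ell b_\ell$. Each node moves by at most $2M_\ell b_\ell$ with normalization, and by at most $2M_\ell b_\ell^2$ without it. So these values and the new edge vectors are bounded by $b_{\ell+1}$.

The values in $\phi_{\rm out}$ are bounded by $M_{\rm out}b_T$, and it remains to show $M_{\rm out}b_T\le B$. With normalization, $M_{\rm out}b_T=\beta(5D)^Te^{\sigma(\theta)}$. Without it, $5De^sb_{\ell+1}\le(5De^sb_\ell)^2$, so $M_{\rm out}b_T\le5De^sb_T\le B$. $\square$

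## C. Proof of Lemma 4.3

Put $\eta=e^{-t}=\alpha H^{-3L}$. Note that $B\ge5D$, that $B\ge K\kappa(W_i)$ on $\Theta_s$, and that $e^t\ge2B$.

Split the computation into stages, each performed at all nodes or edges at once. There are $L$ dense layers and one readout. Each EGNN layer has six further stages: edge vectors, distances, two concatenations, the neighbor sum and the coordinate update. The total is $L+6T+1\le3L$.

Use tildes for the perturbed computation, in either (i) or (ii). Suppose that all quantities computed so far have error at most $\xi$, where $\eta\le\xi\le1$. We claim that the next stage has error at most $H\xi$.

- *Linear stages.* Edge vectors and concatenations of at most four vectors have error at most $2\xi$. Neighbor sums have error at most $D\xi$, and the readout at most $\xi$.
- *Distances.* We have $\|\tilde x\|\le B+1\le e^t$, so by (2) the error is at most $\xi+\eta$.
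- *Dense layers in (i).* We have $\|W\tilde x\|\le B+B\xi\le e^t$, so the error is at most $B\xi+\sqrt d\,\eta$.
- *Dense layers in (ii).* We have $\|W'-W\|\le\eta$, so the error is at most $K\|W'\|\xi+K\eta B\le2B^2\xi$.
- *Coordinate updates.* Each summand is $x\varphi/\gamma$ with $\|x\|,|\varphi|\le B$. We have $|\tilde\gamma-\gamma|\le\xi$, and $\gamma,\tilde\gamma\ge\hat\varepsilon$ by the left inequality in (2). The new coordinate therefore has error at most
$$\xi+\frac{(2B+1)\xi}{\hat\varepsilon}+\frac{B^2\xi}{\hat\varepsilon^2}\le\frac{2B^2\xi}{\hat\varepsilon^2}.$$

This proves the claim. By induction, the error after $j\le3L$ stages is at most $H^j\eta\le\alpha\le1$. $\square$

## D. Proof of Lemma 4.4

Let $k=\lceil6dB^2tP/\alpha^2\rceil$. If $N\le k$, take all nodes. Otherwise, let $U$ consist of $k$ independent uniformly random nodes.

We have $\Theta_s\subset[-B,B]^P$. Divide this cube into at most $(3dBe^t)^P\le e^{2tP}$ boxes of side at most $e^{-t}/d$. Choose a point of $\Theta_s$ in each box that meets it.

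Fix a chosen point. By Lemma 4.2, every coordinate of every $h_v^{(T)}$ is at most $B/M_{\rm out}$ in absolute value. By Hoeffding's inequality, the averages of one coordinate over $U$ and over all nodes differ by more than $\alpha/(\sqrt dM_{\rm out})$ with probability at most

$$2\exp\big(-k\alpha^2/(2dB^2)\big)\le2e^{-3tP}.$$

The union over coordinates and chosen points has probability at most $2de^{-tP}<1$. Since $\phi_{\rm out}$ is $M_{\rm out}$-Lipschitz, some $U$ has error at most $\alpha$ at all chosen points. Applying Lemma 4.3(ii) to both readouts gives error at most $3\alpha$ on $\Theta_s$. $\square$

## E. Proof of Lemma 4.5

Passing to common denominators shows that degrees at most add under sums, concatenations, multiplication by a scalar map, and division by a nonvanishing scalar map. A squared norm at most doubles the degree.

Put $R=t^A$. Applying $\psi_t$ or $\rho_t$ to a scalar map multiplies its degree by at most $R$, by homogenization. The new denominator has no zero on $\Theta_s$, by Lemma 4.3(i). A dense layer therefore takes degree $q\ge1$ to at most $dR(q+1)\le Qq$, where $Q=2dR$. An inner MLP multiplies the degree by at most $F=Q^{L_\phi}\ge R$.

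Suppose all $h_v^{(\ell)}$ and $z_v^{(\ell)}$ have degree at most $q$. For $\ell=0$ we can take $q=1$. Then:

- edge vectors have degree at most $2q$, and surrogate distances at most $4Rq$;
- messages have degree at most $6RFq$, and outputs of $\phi_z^\ell$ at most $6RF^2q$;
- new coordinates have degree at most $q+D(2q+4Rq+6RF^2q)\le13DF^3q$;
- new embeddings have degree at most $F(q+6DRFq)\le13DF^3q$.

After $T$ layers the degree is at most $(13D)^TQ^{3L_\phi T}$. The readout multiplies it by at most $|U|$, and $\phi_{\rm out}$ by at most $Q^{L_{\rm out}}$. $\square$

## F. Proof of Theorem 4.1

First fix $s\ge1$ with $\Theta_s$ nonempty, and put

$$\Xi_0=L\log(dL\log H)+T\log D+\min\{\log N,\log B\}\ \ge L.$$

In the normalized model, $\log B=s+\log\beta+T\log(5D)$ and $\log H\le CdL\Lambda$. In the unnormalized model, $\log B=2^T\Lambda$ and $\log H\le Cd2^T\Lambda$. In both cases $\Xi_0\le C\,\Xi(s)$.

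Given a sample and $r\in(0,1]$, set $\alpha=r/16$ and $f_i(\theta)=\tilde g_\theta(G_i,U_{G_i})$. By Lemmas 4.3 and 4.4,

$$|f_i(\theta)-g_\theta(G_i)|\le4\alpha=r/4\qquad\text{on }\Theta_s.$$

By Lemmas 4.4 and 4.5, the $f_i$ have degree at most $q$, where

$$\log q\le2\min\{\log N,\log B\}+\log\frac{7dtP}{\alpha^2}+T\log(13D)+L\log(2dt^A).$$

Using $t\le3L(\log H)/\alpha$ and $P\le d^2L$, we get $\log(2q)\le CA\,\Xi_0\log(e/r)$.

The loss is 2-Lipschitz in $\hat y$ and is unchanged when $\hat y$ is clipped to $[-1,2]$. So an $r/4$-cover of the clipped vectors $(f_i(\theta))_i$ yields an $r$-cover of $X_S$. Lemma 3.2 gives

$$\log\mathcal N(X_S,r)\le CAP\,\Xi(s)\log^2(e/r).$$

Since $\int_0^1\log(e/r)\,dr=2$, Lemma 3.1 shows that, with probability at least $1-\delta/(2s)$,

$$\sup_{\theta\in\Theta_s}\mathcal R_S(g_\theta)\le C\sqrt{\frac{AP\,\Xi(s)+\log(4s/\delta)}m}.$$

Take a union bound over $s=1,2,4,\dots$; the failure probabilities sum to at most $\delta$. For a given $\theta$, use the smallest such $s$ with $s\ge\sigma(\theta)$. Then $s\le2\sigma(\theta)+1$ and $\Lambda(s)\le3\Lambda(\sigma(\theta))$. Hence both $\Xi(s)$ and $\log(4s)$ are at most $C\,\Xi(\sigma(\theta))$. $\square$

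## G. Proof of Theorem 4.2

Say that a set of graphs is *shattered* if, for each subset, some $\theta$ with spectral norms at most $\lambda$ has output at least $1$ on the subset and $0$ on the remaining graphs. We take $C_0$ large, so that $d$, $T$ and $T/\log d$ are all large.

### G.1. Shattering suffices

Take the uniform distribution on $V\ge2$ shattered graphs, with all labels $0$. Every pattern of losses in $\{0,1\}^V$ occurs. So the supremum of the gap is at least $\sum_i(1/V-X_i/m)_+$, where $X_i\sim\mathrm{Bin}(m,1/V)$ counts the $i$-th graph in the sample.

If $m\le V$, the expectation is at least $(1-1/V)^m\ge1/4$. If $m>V$, then $X_1$ has variance $v\ge m/(2V)\ge1/2$ and fourth central moment at most $v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|X_1-m/V|\ge\sqrt{v/5}$, so the expectation is

$$\frac V{2m}\,\mathbb E|X_1-m/V|\ge\sqrt{\frac V{40m}}.$$

It thus suffices to shatter $c\,d^2T\,\Xi_-$ graphs.

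### G.2. Programs and tables

We use colors and embeddings of dimension $\lfloor d/3\rfloor$, messages of dimension $2$, and scalar edge features. In each MLP, all matrices after the first are identities. Coordinates of an embedding are called *registers*, and unused ones are zero. Put $J=\lfloor T/2\rfloor$.

A *program* $f$ is a ReLU MLP with biases, of depth at most $J-2$ and width at most $d/4$, with a nonnegative scalar output. Its inputs, weights and biases must be at most $dT$ in absolute value.

To run a program, pad it to depth $J-2$ and remove the biases by carrying a constant coordinate. Then divide the input and every matrix by $4d^2T$. The input and the matrices now have norm at most $1/4$, and all pre-activations lie in $[-1/4,1/4]$. Place these matrices in $\phi_h^0,\dots,\phi_h^{J-3}$, with zero weights on the messages. By homogeneity, a node colored with the rescaled input obtains the *signal* $\tau f$, where

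$$\tau=(4d^2T)^{-(J-1)}\ge2^{-T^2/100}.$$

A node whose program registers start at zero obtains signal $0$. Later layers copy the signal unless stated otherwise.

Let $p=\lfloor d/30\rfloor$ and $I=\lfloor T/16\rfloor$. A *table* has $Ip^2\ge c\,d^2T$ cells, holding numbers $\nu_{\ell ij}\in[0,1]$ for $1\le\ell\le I$ and $1\le i,j\le p$. Given $\ell$ and the basis vectors $\mathbf e_i,\mathbf e_j$, a program can retrieve $\nu_{\ell ij}$ in depth $3I$ and width $3p+\mathcal O(1)$, while carrying its nonnegative inputs along.

To do so, it uses three layers for each $\ell'\le I$. The first computes $(\ell-\ell')_+$ and $(\ell'-\ell)_+$. The second computes

$$\Big(\sum_{j'}\nu_{\ell'i'j'}(\mathbf e_j)_{j'}+(\mathbf e_i)_{i'}-1-|\ell-\ell'|\Big)_+,\qquad i'=1,\dots,p.$$

This equals $\nu_{\ell ij}$ if $(\ell',i')=(\ell,i)$, and $0$ otherwise. The third adds these values to an accumulator.

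In each case below, we store arbitrary bits in every cell and build one graph per pair (cell, bit position). The graphs do not depend on the stored bits.

### G.3. A geometric amplifier

A *gadget* is an undirected path $1$–$2$–$3$ with $z_1=z_2=0$ and $z_3=-\mathbf u$, where $\|\mathbf u\|=1$. Each edge feature is the initial length of that edge. Node 3 holds a program input, and node 2 has color zero. Node 1 has value $1$ in a separate *gain* register and is zero elsewhere. Every layer but the last multiplies the gain by $\lambda$. Messages are zero before layer $J$.

**Lemma G.1.** *In the normalized model with $\varepsilon=1$, layers $J,\dots,T-1$ and $\phi_{\rm out}$ can be chosen, with spectral norms at most $\lambda$ and nonnegative pre-activations, so that the following holds on any disjoint union of at most $\lambda^{T/4}$ gadgets. The output is $0$ if all signals entering layer $J$ vanish. It is at least $1$ if some signal is at least $\lambda^{-T^2/16}$.*

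*Proof.* Put $Y=\lambda^{T/4}\ge4$, and consider a gadget whose node 3 has signal $x\ge0$. In layer $J$, the message is the sender's signal. In layers $J+1,\dots,T-2$, it is the sender's gain. In all these layers, $\phi_z$ returns the message and $\phi_h$ ignores it.

Nodes 1 and 3 hear only from node 2, whose embedding is zero, so they stay fixed. Write $z_2=r\mathbf u$. After layer $J$ we have $r=x/4$. Each subsequent layer $\ell\le T-2$ has $\ell>T/2$, and maps

$$r\ \longmapsto\ r+\frac{\lambda^\ell}2\cdot\frac r{r+1}\ \ge\ Y\min\{r,1\}.$$

If $x=0$, then $r$ stays $0$. Otherwise, $r\ge\min\{Y^jx/4,\,Y\}$ after $j$ such layers. There are $T-2-J\ge T/4+2$ of them, so $x\ge Y^{-T/4}=\lambda^{-T^2/16}$ leads to $r\ge Y$.

In the last layer, the message is the distance minus the edge feature. This equals $r$ on all four directed edges. Let $\phi_h$ return the summed message, and let $\phi_{\rm out}$ return its mean. The output is the average of $4r/3$ over at most $Y$ gadgets. All matrices have norm at most $\max\{\lambda,\sqrt2\}=\lambda$. $\square$

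Applying the lemma to the program that just returns a table entry $\nu$, with $\nu=0$ and with $\nu=\lambda^{-T^2/20}$, proves the sensitivity claim in Section 5.

### G.4. Case (a)

It suffices to obtain the two terms of $\Xi_-$ separately.

**The term $T\log d$.** Let $\chi(\nu)=\min\{2\nu,2-2\nu\}$ on $[0,1]$, and let $b=\lfloor\log_2p\rfloor$. Each iterate $\chi^j$ with $0\le j\le b$ is a linear combination of the functions $(\nu-i2^{-b})_+$, $0\le i<2^b$, with coefficients at most $2^{b+1}$ in absolute value.

For an integer $k\ge0$, put $k'=\min\{k,b\}=k-(k-b)_+$. Four layers of width $3p+\mathcal O(1)$ map $(\nu,k)$ to $(\chi^{k'}(\nu),(k-b)_+)$. They compute in turn:

1. the values $(\nu-i2^{-b})_+$, $k$ and $(k-b)_+$, the last of which is carried along;
2. the values $\chi^j(\nu)$ and $(\pm(j-k'))_+$ for $0\le j\le b$;
3. the values $(\chi^j(\nu)-|j-k'|)_+$;
4. their sum.

After the table lookup, apply $I$ such blocks and one more layer. This gives a program of depth $7I+1\le J-2$ that computes $f=(\chi^k(\nu)-1/2)_+$ for any input $0\le k\le bI$.

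The map $\chi^2$ sends each of $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. By backward induction, we can choose $\nu$ so that each $\chi^{2j}(\nu)$, $0\le j\le bI/2$, lies in whichever of these two intervals we prescribe. On input $k=2j$, the signal is then $0$ or at least $\tau/4\ge\lambda^{-T^2/16}$, as prescribed. By Lemma G.1, at least $Ip^2\cdot bI/2\ge c\,d^2T^2\log d$ single gadgets are shattered.

**The term $\min\{\log N,T\log\lambda\}$.** Let

$$k=\big\lfloor\min\{\log_2(2N/3),\ (T/4)\log_2\lambda\}\big\rfloor\ge1,\qquad Z=2^{-k}\{0,\dots,2^k-1\}.$$

Store $k$ bits as the binary digits of $\nu\in Z$. With an extra input $\zeta\in Z$, two layers after the lookup compute

$$f=(2^{-k}-|\nu-\zeta|)_+=2^{-k}\,\mathbf 1[\nu=\zeta].\tag{3}$$

For a given cell and position $j$, take one gadget for each $\zeta$ whose $j$-th digit is $1$. Their union has $3\cdot2^{k-1}\le N$ nodes and at most $\lambda^{T/4}$ gadgets. If the stored bit is $0$, all signals vanish. Otherwise one signal equals $\tau2^{-k}\ge\lambda^{-T^2/16}$. By Lemma G.1, $Ip^2k$ graphs are shattered.

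### G.5. Case (b)

Define $\omega(u)=\operatorname{dist}(u,16^{-j}\mathbb Z)$ for $u\in[2^{-j},2^{1-j}]$ and $j\ge3$, and $\omega=0$ outside $(0,1/4]$. This function vanishes at the endpoints of all these intervals, so it is well defined and 1-Lipschitz. Put

$$\psi_*(x)=x_++\omega(-x-1/4).$$

The two summands have disjoint supports, so $\psi_*$ is 1-Lipschitz. It agrees with ReLU on $[-1/4,\infty)$, so programs and Lemma G.1 work unchanged.

Let $k=\lfloor T^2\log_2\lambda/200\rfloor$, which satisfies $16^{-k}\le\tau$. Store bits $y_{k+1},\dots,y_{2k}$ by choosing $\nu\in[0,1]$ with

$$\tau\nu=\frac12\sum_{i=k+1}^{2k}y_i16^{-i}.$$

Use the program $f=\nu$. To read position $j$, give node 3 two more registers, holding $1/4+2^{-j}$ and $16^{-j}/4$, and copy them along. Its color still has norm at most $1$. Since $\tau\nu\le16^{-k}\le2^{-j}$, layer $J-2$ can compute

$$\psi_*\big(-(1/4+2^{-j})-\tau\nu\big)=\omega(2^{-j}+\tau\nu)=\operatorname{dist}(\tau\nu,16^{-j}\mathbb Z).$$

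The terms of $\tau\nu$ with $i<j$ are multiples of $16^{-j}$, and those with $i>j$ sum to at most $16^{-j}/30$. So this value is at most $16^{-j}/30$ if $y_j=0$, and at least $\frac{14}{30}16^{-j}$ if $y_j=1$.

Layer $J-1$ subtracts $16^{-j}/4$ and applies $\psi_*$. The resulting signal is $0$ if $y_j=0$. Otherwise it is at least

$$16^{-j}/5\ge2^{-8k-3}\ge\lambda^{-T^2/16}.$$

Both layers have spectral norm at most $\lambda$. By Lemma G.1, $Ip^2k\ge c\,d^2T^3\log\lambda$ three-node graphs are shattered.

### G.6. Case (c)

Use the program (3) with $k=\lfloor\min\{\log_2N,2^{T-4}\}\rfloor$. Replace each gadget by a single undirected edge of length $1$ whose endpoints both hold the program input. Each graph then has $2^k\le N$ nodes.

In layers $0,\dots,T-3$, the message is the edge length $r$, and $\phi_z$ returns it. Meanwhile $\phi_h$ computes and keeps the signal $x$. Without normalization, each of these layers maps $r$ to $r+2r^2$. So $2r$ is at least squared each time, and afterwards $2r\ge2^{2^{T-2}}$.

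In layer $T-2$, the message is $(r,x)$, the map $\phi_z$ returns $x$, and $\phi_h$ stores $r$. The length becomes $r+2rx$. In the last layer, the message is the new length minus the stored one, namely $2rx$, and $\phi_h$ and $\phi_{\rm out}$ pass it on. All matrices have norm at most $\sqrt2$.

The output is the average of $2rx$ over the $2^{k-1}$ edges. It is $0$ if the stored bit is $0$. Otherwise it is at least

$$2^{2^{T-2}}\,\tau\,2^{-2k}\ge2^{2^{T-3}-T^2/100}\ge1.$$

Thus $Ip^2k\ge c\,d^2T\min\{\log N,2^T\}$ graphs are shattered. By Section G.1, this completes the proof. $\square$
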